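# Particle Belief Approximation of POMDPs Optimizes an Implicit Information Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Many online planners for partially observable Markov decision processes (POMDPs) replace beliefs by $C$ weighted particles and solve the resulting particle belief MDP (PB-MDP). This approximation is known to be accurate when $C$ grows with the horizon fixed, but the guarantee typically needs exponentially many particles in the horizon. We ask what a PB-MDP optimizes when it has fewer. For mixing POMDPs with continuous states, once the horizon exceeds a constant multiple of $\log C$, the PB-MDP values asymptotically satisfy the Bellman equation of the original POMDP with the reward $R$ replaced by $R+\Lambda\mathcal I$. Here $\mathcal I$ is the expected information gain. The coefficient $\Lambda$ does not depend on $C$: it is the unique bonus that raises the optimal average reward to that of the fully observable problem. The closed-loop planner becomes optimal for this modified reward, and we determine how much true reward it earns. In an explicit example, planning with one particle is optimal, while planning with many earns almost nothing.

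## 1. Introduction

An agent that acts on noisy measurements must decide how much effort to spend on sensing. The POMDP settles this tradeoff by valuing information exactly as much as it improves future reward (Kaelbling et al., 1998).

On continuous spaces, POMDPs are commonly solved by tree search over weighted particles. Lim et al. (2023) identified the decision problem behind such planners, the PB-MDP, and showed that its $Q$-values approach those of the POMDP as the particle count $C$ grows. Their bound involves a likelihood ratio between whole trajectories, which grows exponentially with the horizon $D$ when every observation carries fresh information. It therefore does not describe a planner whose particle count is large but subexponential in $D$.

This paper shows that such a planner converges, and that it converges to the solution of a different problem. Let $\bar V_D(b)$ be the expected PB-MDP value with $C$ particles drawn from $b$, and let $Q_D$ be the corresponding root $Q$-values. For $D$ at least a constant times $\log C$, and a discount $\gamma$ with $(1-\gamma)\log^2C\to0$, we prove that as $C\to\infty$,

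$$Q_D(\cdot,a)=R(b,a)+\Lambda\,\mathcal I(b,a)+\gamma\,\mathbb E_o\bar V_{D-1}(bao)+o(1).$$

The true value function satisfies this equation without the middle term. If $g(\lambda)$ is the optimal average of $R+\lambda\mathcal I$, and $g_{\mathrm M}$ is the optimal average reward under full observability, then $\Lambda$ is determined by

$$g(\Lambda)=g_{\mathrm M}.$$

The reason is that a planner whose weights have collapsed onto one particle believes that it sees the state from then on. It therefore benefits from causing the collapse. The weights start with entropy $\log C$, and each nat of information removes about one nat, whether or not the information is useful. More particles make the collapse more distant, but they do not change the value of bringing it one nat closer.

Section 2 gives background and Section 3 defines the PB-MDP. Section 4 studies its regret against full observability and proves the main technical result, Theorem 1. Section 5 derives the equation above (Theorem 2) and the closed-loop behavior (Theorem 3). Section 6 works through an example.

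## 2. Background and Related Work

### 2.1 POMDPs

The state and observation spaces $S$ and $O$ are standard Borel spaces with reference probability measures $\nu$ and $\zeta$. Action $a\in A$ in state $s$ earns $R(s,a)$ and leads to $s'$ with $\nu$-density $\mathcal T(s'\mid s,a)$. The observation has $\zeta$-density $\mathcal Z(o\mid a,y)$, where $y$ is the *sensed state*. We treat both usual conventions: a *pre-transition* sensor has $y=s$, and a *post-transition* sensor has $y=s'$. The discount is $\gamma\in(0,1]$.

For a belief $b$, write $b(\varphi)=\int\varphi\,db$ and $R(b,a)=b(R(\cdot,a))$, and likewise for other functions of $(s,a)$. Let $p(o\mid b,a)$ be the predictive density and $bao$ the updated belief. Define

$$P_aU(b)=\int p(o\mid b,a)\,U(bao)\,\zeta(do),\qquad \mathcal I(b,a)=\mathbb E\log\frac{\mathcal Z(o\mid a,y)}{p(o\mid b,a)}.$$

The *information gain* $\mathcal I$ is the mutual information between $y$ and $o$ when $s\sim b$. We also write $\mathcal T_a\varphi(s)=\int\varphi(s')\mathcal T(s'\mid s,a)\,\nu(ds')$.

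### 2.2 Importance Sampling and Information

Importance weights degenerate over time (Kong et al., 1994), and the sample size needed to avoid this is roughly the exponential of a relative entropy (Chatterjee & Diaconis, 2018). Our concern is how an optimizer responds to degeneracy that it can control.

We view one particle as the true one, a device familiar from particle MCMC (Andrieu et al., 2010). Finding it resembles feedback coding and active hypothesis testing. The use of entropy and posterior odds as potentials in Lemmas 3 and 4 comes from that literature (Burnashev, 1976; Naghshvar & Javidi, 2013), and $1/\Lambda$ is analogous to a capacity per unit cost (Verdú, 1990). Theorem 1 uses the extraction of Bernoulli summands from local limit theory (McDonald, 1979).

### 2.3 Theoretical Analysis of Particle-based Planners

Sunberg and Kochenderfer (2018) showed that a tree search with *unweighted* particles converges to QMDP (Littman et al., 1995) when observations are continuous. Its beliefs collapse after one step whatever it does, so it ignores the value of information. Lim et al. (2020, 2023) proved that likelihood weighting restores consistency at a fixed horizon.

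Later guarantees cover simplified sensors (Lev-Yehudi et al., 2024), finite-time tree search (Kong & Indelman, 2026), risk-averse objectives (Pariente & Indelman, 2026) and robust models (Caduri Kalif & Indelman, 2026). Tan and Xu (2026) bound the regret of a resampling filter combined with depth-limited search, under assumptions close to condition (ii) below. These works bound approximation errors from above. Separately, information rewards are sometimes added to a POMDP on purpose (Araya-López et al., 2010).

To our knowledge, no earlier work identifies the limit of a weighted particle planner outside its consistent regime, or shows that the approximation itself creates an information reward.

## 3. Particle Belief MDPs (PB-MDPs)

A particle belief is a finite collection $x=\{(s_i,w_i)\}$ whose weights sum to one. It represents $\hat x=\sum_iw_i\delta_{s_i}$ and has entropy $H(x)=-\sum_iw_i\log w_i$.

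**Definition 1 (Particle Belief MDP).** Action $a$ in $x$ earns $R(\hat x,a)$. Each particle moves independently to $s_i'\sim\mathcal T(\cdot\mid s_i,a)$. An observation is drawn from $\hat p(o)=\sum_iw_i\mathcal Z(o\mid a,y_i)$, where $y_i$ is the sensed state of particle $i$. The next state is $x'=x'_o$, where

$$x'_o=\big\{\big(s_i',\ w_i\mathcal Z(o\mid a,y_i)/\hat p(o)\big)\big\}.$$

For pre-transition sensors this is exactly the PB-MDP of Lim et al. (2023), whose footnote 1 allows such sensors. For post-transition sensors it is the transition used by POWSS (Lim et al., 2020). In that case Lim et al. (2023) instead generate $o$ from a separately drawn successor, a variant that we do not cover. None of these models resamples.

Let $Q_D(x,a)$ and $V_D(x)$ be the optimal discounted values with $D$ steps remaining. A *fresh sample* from $b$ consists of $C$ independent draws from $b$ with equal weights. For a function $U$ of particle beliefs, $\bar U(b)$ denotes its mean over a fresh sample from $b$.

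The PB-MDP has a useful second description. Draw a hidden index $J$ according to the initial weights. Move all particles in view of the planner, and let particle $J$ emit every observation. By Bayes' rule, $w_{t,i}$ is the posterior probability that $J=i$, so the process $(x_t)$ has the law given in Definition 1.

## 4. Regret Against Full Observability

### 4.1 Assumptions

We assume the following for some $\eta\in(0,1)$.

- **(i)** $A$ is finite and $0\le R\le1$.
- **(ii)** The densities $\mathcal T$ and $\mathcal Z$ take values in $[\eta,1/\eta]$.
- **(iii)** Each action has a set $O_a$ with $\zeta(O_a)\ge\eta$ such that, for every $o\in O_a$, the law of $\log\mathcal Z(o\mid a,y)$ under $y\sim\nu$ has no atoms and dominates $\eta$ times Lebesgue measure on some interval of length $\eta$.

Condition (ii) is the standard mixing assumption of particle filter theory. It implies the Rényi divergence condition of Lim et al. (2023) at every horizon. Condition (iii) makes every action at least slightly informative. Both hold on compact boxes if $\mathcal T$ is positive and continuous and each action's sensor is positive, real analytic and not constant in $y$. Truncated Gaussian sensors are an example.

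Throughout, $L=\log C$ and $h_2$ is the binary entropy. The letters $K$ and $c$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend on the POMDP but never on $C$, $D$, $\gamma$ or a belief. We always take $C\ge K$.

### 4.2 The Price of Information

Let $v_D$ be the $D$-step discounted value of the fully observable MDP, with $v_0=0$. Its action gaps are $\Delta_D(s,a)=v_D(s)-R(s,a)-\gamma\mathcal T_av_{D-1}(s)$. Write $\operatorname{sp}\varphi=\sup\varphi-\inf\varphi$. The following facts are proved by standard methods in Appendix A.

**Lemma 1 (Average Reward Equations).**

**(a)** There are a constant $g_{\mathrm M}$ and a bounded function $v$ such that $\Delta(s,a)=g_{\mathrm M}+v(s)-R(s,a)-\mathcal T_av(s)$ satisfies $\min_a\Delta(s,a)=0$. Moreover $\operatorname{sp}v_D\le K$ and

$$|\Delta_D-\Delta|+|v_D-\gamma v_{D-1}-g_{\mathrm M}|\le K(e^{-cD}+1-\gamma).$$

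**(b)** For each $\lambda\ge0$ there are a constant $g(\lambda)$ and a bounded function $u_\lambda$, Lipschitz in total variation, with

$$g(\lambda)+u_\lambda(b)=\max_a\big[R(b,a)+\lambda\mathcal I(b,a)+P_au_\lambda(b)\big].\tag{1}$$

Thus $g(\lambda)$ is the optimal long-run average of $R+\lambda\mathcal I$.

**(c)** The function $g$ is convex, and there is a unique $\Lambda\ge0$ with $g(\Lambda)=g_{\mathrm M}$. It is positive exactly when $g(0)<g_{\mathrm M}$.

**(d)** Put $f(b)=u_\Lambda(b)-b(v)$. Suppose a random belief $B$ satisfies $\mathbb E|B(\varphi)-b(\varphi)|\le\xi\|\varphi\|_\infty$ for all bounded measurable $\varphi$. Then $\mathbb E|f(B)-f(b)|\le K\xi$ and $\mathbb E|\mathcal I(B,a)-\mathcal I(b,a)|\le K\xi$.

Let $\Gamma(b,a)\ge0$ be the amount by which action $a$ falls short of the maximum in (1) at $\lambda=\Lambda$. Since $g(\Lambda)=g_{\mathrm M}$, the constants in the two equations cancel:

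$$\Delta(b,a)=\Lambda\mathcal I(b,a)+\Gamma(b,a)+P_af(b)-f(b),\qquad\min_a\Gamma(b,a)=0.\tag{2}$$

Up to a telescoping term, each nat of information costs at least $\Lambda$ in regret, and this price can be attained.

### 4.3 Evolution of the Weights

**Lemma 2 (One-Step Accuracy).** For every particle belief $x$, action $a$ and observation $o$, each of

$$\mathbb E|\hat p(o)-p(o\mid\hat x,a)|,\qquad|\mathbb Ef(\hat x')-P_af(\hat x)|,\qquad|\mathbb EH(x')-H(x)+\mathcal I(\hat x,a)|$$

is at most $K\|w\|_2$.

*Proof.* The sum $\sum_iw_i\mathcal Z(o\mid a,y_i)\varphi(s_i')$ has independent terms. Its mean is $p(o\mid\hat x,a)\,(\hat xao)(\varphi)$ and its standard deviation is at most $\|\varphi\|_\infty\|w\|_2/\eta$. Taking $\varphi=1$ gives the first bound.

Since $\hat p,p\ge\eta$, the random belief $\hat x'_o$ satisfies the hypothesis of Lemma 1(d) with $b=\hat xao$ and $\xi=K\|w\|_2$. The second bound follows from $\mathbb Ef(\hat x')=\int\mathbb E[\hat p(o)f(\hat x'_o)]\,\zeta(do)$.

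Finally, write $Z_i=\mathcal Z(\cdot\mid a,y_i)$. Given the moves of the particles, the expected entropy decrease is

$$\sum_iw_i\int Z_i\log Z_i\,d\zeta-\int\hat p\log\hat p\,d\zeta.$$

Its mean would equal $\mathcal I(\hat x,a)$ if $\hat p$ were replaced by $p(\cdot\mid\hat x,a)$. The first bound controls this replacement. ∎

**Lemma 3 (Weight Collapse).** Start from any particle belief with at most $C$ particles. Under every policy, and for $0<\delta\le1/2$,

$$\mathbb E[1-w_{t,J}]\le K\sqrt C\,e^{-ct},\qquad\sum_{t\ge0}\mathbb P(\delta\le w_{t,J}\le1-\delta)\le K\log(1/\delta).$$

The proof is in Appendix B. The second bound does not involve $C$, so the passage from many light particles to one heavy particle is brief.

### 4.4 Regret and Entropy

Let $W_n(x,a)$ be the minimum of $\mathbb E\sum_{t<n}\Delta(\hat x_t,a_t)$ over PB-MDP policies with $x_0=x$ and $a_0=a$. Define the *regret* $W$ and the *excess regret* $F$ by

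$$W(x,a)=\lim_{n\to\infty}W_n(x,a),\qquad W(x)=\min_aW(x,a),\qquad F(x)=W(x)-\Lambda H(x).$$

**Lemma 4 (Regret Is Nearly Proportional to Entropy).** Let $x$ have at most $C$ particles. Let $x^0$ be obtained from $x$ by deleting particles of total weight $\alpha<1$ and renormalizing.

**(a)** We have $0\le W\le KL$ and $W(x,a)=\Delta(\hat x,a)+\mathbb EW(x')$. For $D\ge KL$,

$$Q_D(x,a)=\hat x(v_D)-W(x,a)+O\big(L/C+(1-\gamma)L^2\big).$$

**(b)** $|W(x,a)-W(x^0,a)|\le K(\alpha L+1/C)$.

**(c)** $|F(x)|\le K\log L$.

**(d)** $-K\alpha\log L-\Lambda h_2(\alpha)\le F(x)-F(x^0)\le K(\alpha L+1/C)$.

*Proof.* **(a)** An action with zero gap at the heaviest particle costs at most $K(1-\max_iw_{t,i})\le K(1-w_{t,J})$. Using such actions from time $n$ onward, Lemma 3 gives $0\le W-W_n\le K\sqrt Ce^{-cn}$. The convergence is uniform, which yields the Bellman equation for $W$. Fix $n=\lceil KL\rceil$ large enough that this bound, and the term $e^{-cn}$ from Lemma 1(a), are at most $1/C$. In particular $W\le KL$.

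Telescoping $\gamma^tv_{D-t}$ along the path of particle $J$ shows that $\hat x(v_D)-Q_D(x,a)$ is the minimum of $\mathbb E\sum_{t<D}\gamma^t\Delta_{D-t}(\hat x_t,a_t)$ over policies with $a_0=a$. By the argument just given, truncating this sum at $n$ changes the minimum by $O(1/C)$. For $D\ge2n$ and $t<n$, Lemma 1(a) gives $|\gamma^t\Delta_{D-t}-\Delta|\le K(1/C+(1-\gamma)n)$. Summing over $t<n$ proves (a).

**(b)** Fix the particle states. A policy acting on the observed history has $n$-step cost $\sum_iw_ic_i$, where $c_i\in[0,Kn]$ is its cost given $J=i$ and does not depend on $w$. Hence $W_n$ is concave in $w$ and $Kn$-Lipschitz in the $\ell_1$ norm. Particles of weight zero do not enter the Bellman recursion, so (b) follows. The limit $W$ is also concave in $w$.

**(c)** Put $\Theta(x)=F(x)+f(\hat x)$. Substituting (2) into the Bellman equation for $W$ and using Lemma 2,

$$\Theta(x)=\min_a\big[\Gamma(\hat x,a)+\mathbb E\Theta(x')+e(x,a)\big],\qquad|e(x,a)|\le K\|w\|_2.\tag{3}$$

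Let $\delta=L^{-2}$, and let $\tau$ be the first time that some weight exceeds $1-\delta$. By Lemma 3, $\mathbb P(\tau>t)\le KL^2\sqrt Ce^{-ct}$, so $\mathbb E\tau\le KL$ under every policy. For $t<\tau$,

$$\|w_t\|_2\le\sqrt\delta+\sum_iw_{t,i}\mathbf 1\{\delta\le w_{t,i}\le1-\delta\}.$$

The last sum has mean $\mathbb P(\delta\le w_{t,J}\le1-\delta)$. Lemma 3 therefore gives $\mathbb E\sum_{t<\tau}\|w_t\|_2\le K\log L$ under every policy.

A single particle has zero regret, so $W(x_\tau)\le K$ by (b). Also $H(x_\tau)\le h_2(\delta)+\delta L$. Thus $|\Theta(x_\tau)|\le K$. Now iterate (3) up to time $\tau$, which is legitimate because $\Theta$ is bounded and $\mathbb E\tau<\infty$. Following actions with $\Gamma=0$ gives $\Theta(x)\le K\log L$. Following the minimizers in (3) and using $\Gamma\ge0$ gives $\Theta(x)\ge-K\log L$. Since $f$ is bounded, (c) follows.

**(d)** Assume $\alpha>0$, and let $x^1$ consist of the deleted particles, renormalized. Then

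$$H(x)=(1-\alpha)H(x^0)+\alpha H(x^1)+h_2(\alpha).$$

Concavity of $W$ gives $F(x)\ge(1-\alpha)F(x^0)+\alpha F(x^1)-\Lambda h_2(\alpha)$, and (c) yields the lower bound. The upper bound follows from (b) and $H(x)\ge H(x^0)-\alpha L$. ∎

### 4.5 Invariance of the Excess Regret

Lemma 4(c) does not yet determine any decision, because its error diverges while differences between $Q$-values are of order one. We need to show that this error cancels.

Call a law $q$ on pairs $(s,\ell)\in S\times\mathbb R$ *proper* for $b$ if $\int e^\ell\varphi(s)\,dq=b(\varphi)$ for all bounded measurable $\varphi$. A *$q$-sample* consists of $C$ independent draws $(s_i,\ell_i)$ from $q$, with weights proportional to $e^{\ell_i}$. A fresh sample is the case $\ell=0$. Put $\ell_0=2\log(1/\eta)$.

**Theorem 1 (Reweighting Invariance).** Suppose conditions (i)–(iii) hold. Let $q$ be proper for $b$ with $|\ell|\le\ell_0$, and let $x$ be a $q$-sample. Then

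$$|\mathbb EF(x)-\bar F(b)|\le K\frac{(\log L)^{3/2}}{\sqrt L},\qquad\mathbb E\big|W(x,a)-\mathbb EW(x,a)\big|\le KC^{-1/4}\quad\text{for all }a.$$

The proof, in Appendix C, has three steps. For the first $cL$ time steps, both samples track the true belief and obey the same recursion. By then, the log weight of the true particle has spread over a range of order $\sqrt L$, which hides the bounded initial difference. Finally, either sample can be coupled so that it contains almost all of the other. Containment is needed because only the lower bound in Lemma 4(d) is strong enough at this scale.

## 5. Long-Horizon Behavior of Particle Belief Planning

Define

$$\varepsilon=\frac{(\log\log C)^{3/2}}{\sqrt{\log C}}+(1-\gamma)\log^2C.$$

The results below are informative when $D\ge K\log C$ and $\varepsilon\to0$. This includes every particle count that tends to infinity while being bounded by a polynomial in $\min\{D,1/(1-\gamma)\}$.

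### 5.1 Particle Belief MDP $Q$-Values

**Theorem 2 (Implicit Information Reward).** Suppose conditions (i)–(iii) hold, $C\ge K$ and $D\ge K\log C$. For every belief $b$, a fresh sample $x$ from $b$ satisfies

$$\mathbb E\max_a\Big|Q_D(x,a)-\big[R(b,a)+\Lambda\mathcal I(b,a)+\gamma P_a\bar V_{D-1}(b)\big]\Big|\le K\varepsilon.$$

*Proof.* Fix $a$. We have $\mathbb EQ_D(x,a)=R(b,a)+\gamma\,\mathbb EV_{D-1}(x')$. By Lemma 4(a),

$$\begin{aligned}\mathbb EV_{D-1}(x')&=b(\mathcal T_av_{D-1})-\Lambda\,\mathbb EH(x')-\mathbb EF(x')+O(\varepsilon),\\P_a\bar V_{D-1}(b)&=b(\mathcal T_av_{D-1})-\Lambda L-P_a\bar F(b)+O(\varepsilon).\end{aligned}$$

Lemmas 2, 1(d) and 4(c) give

$$\begin{aligned}\mathbb EH(x')&=L-\mathcal I(b,a)+O(C^{-1/2}),\\\mathbb EF(x')&=\int p(o\mid b,a)\,\mathbb EF(x'_o)\,\zeta(do)+O(C^{-1/2}\log L).\end{aligned}$$

For fixed $o$, the particle belief $x'_o$ is a $q$-sample, where $q$ is the law of $\big(s',\log[\mathcal Z(o\mid a,y)/p(o\mid b,a)]\big)$. This law is proper for $bao$ and has $|\ell|\le\ell_0$. Theorem 1 therefore gives $\mathbb EF(x')=P_a\bar F(b)+O(\varepsilon)$. Subtracting,

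$$\mathbb EV_{D-1}(x')=P_a\bar V_{D-1}(b)+\Lambda\mathcal I(b,a)+O(\varepsilon).$$

Since $1-\gamma\le\varepsilon$, the mean of $Q_D(x,a)$ has the claimed form.

By Lemma 4(a), its fluctuations are those of $\hat x(v_D)-W(x,a)$, up to $O(\varepsilon)$. The first term has standard deviation $O(C^{-1/2})$ because $\operatorname{sp}v_D\le K$, and Theorem 1 controls the second. Summing over the finitely many actions completes the proof. ∎

### 5.2 Closed-Loop Planning

We use the closed loop of Lim et al. (2023, Theorem 4). The agent maintains the exact belief $b_t$. At each step it draws a fresh sample $x$ from $b_t$ and executes an action $a_t$ that maximizes $Q_D(x,\cdot)$. Here the lookahead $D$ is the same at every step. The agent's average reward and information gain in the true POMDP are

$$r_N=\frac1N\,\mathbb E\sum_{t<N}R(b_t,a_t),\qquad i_N=\frac1N\,\mathbb E\sum_{t<N}\mathcal I(b_t,a_t).$$

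**Theorem 3 (Closed-Loop Limit).** Under the hypotheses of Theorem 2, the planner is nearly optimal for the reward $R+\Lambda\mathcal I$:

$$\liminf_{N\to\infty}\,(r_N+\Lambda i_N)\ge g(\Lambda)-K\varepsilon.\tag{4}$$

Suppose also that $\Lambda>0$. As $N\to\infty$ and then $\varepsilon\to0$, every limit point of $r_N$ lies in

$$\big[\,g_{\mathrm M}-\Lambda g'_+(\Lambda),\ \ g_{\mathrm M}-\Lambda g'_-(\Lambda)\,\big],$$

where $g'_\pm$ are the one-sided derivatives. Unless $g$ is affine on $[0,\Lambda]$, this interval lies strictly below the optimal average reward $g(0)$.

*Proof.* Put $U=\gamma\bar V_{D-1}$. Lemmas 4(a) and 1(a) give

$$\bar V_D(b)-U(b)=b(v_D-\gamma v_{D-1})-(1-\gamma)\bar W(b)+O(\varepsilon)=g_{\mathrm M}+O(\varepsilon).$$

Given $b_t$, the mean of $Q_D(x,a_t)$ is $\bar V_D(b_t)$. By Theorem 2,

$$g_{\mathrm M}+U(b_t)=\mathbb E\big[R(b_t,a_t)+\Lambda\mathcal I(b_t,a_t)+U(b_{t+1})\,\big|\,b_t\big]+O(\varepsilon).$$

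Summing over $t$ proves (4), since $U$ is bounded and $g_{\mathrm M}=g(\Lambda)$.

By (1), every policy satisfies $\limsup_N(r_N+\lambda i_N)\le g(\lambda)$. Hence any limit point $(r,i)$ of the bounded pairs $(r_N,i_N)$ has $r+\lambda i\le g(\lambda)$ for all $\lambda\ge0$, with equality at $\Lambda$. So $i$ is a subgradient of $g$ at $\Lambda$, and $r=g_{\mathrm M}-\Lambda i$. Finally, convexity gives $g(\Lambda)-\Lambda g'_-(\Lambda)\le g(0)$, with equality only if $g$ is affine on $[0,\Lambda]$. ∎

When $g$ is differentiable at $\Lambda$, the limiting reward is exactly $g_{\mathrm M}-\Lambda g'(\Lambda)$.

## 6. An Example

Let $S=O=[-1,1]$ with uniform reference measures. The state is redrawn uniformly at every step, and $b_0=\nu$. The actions $+$ and $-$ guess the sign of the current state and earn $1$ if correct. The action $\mathsf{look}$ earns $0$. The sensor is pre-transition, so the PB-MDP is exactly that of Lim et al. (2023):

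$$\mathcal Z(o\mid a,s)=1+\theta_a\,so,\qquad\theta_\pm=\tfrac14,\qquad\theta_{\mathsf{look}}=\tfrac12.$$

Conditions (i)–(iii) hold. Each observation concerns a state that has already been replaced, so the belief is always $\nu$ and information is worthless. Thus $g(0)=1/2$ and $g_{\mathrm M}=1$.

Expanding $(1+z)\log(1+z)$ shows that a sensor with parameter $\theta$ has information gain

$$I_\theta=\sum_{k\ge1}\frac{\theta^{2k}}{2k(2k-1)(2k+1)^2}.$$

In particular $I_{1/2}\ge4I_{1/4}$. From $g(\lambda)=\max\{\frac12+\lambda I_{1/4},\ \lambda I_{1/2}\}$ we get $\Lambda=1/I_{1/2}$. The modified reward is therefore $1$ for looking and at most $3/4$ for guessing.

The continuation term in Theorem 2 is the same for all three actions. By Markov's inequality, the planner guesses with probability at most $K\varepsilon$. Its expected reward per step behaves as follows.

| Regime | Behavior | Reward per step |
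|---|---|---|
| $C=1$ | guesses the sign of its particle | $1/2$, which is optimal |
| $D\ge K\log C$ and $\varepsilon\to0$ | almost always looks | tends to $0$, the worst possible |
| $D$ and $\gamma<1$ fixed, $C\to\infty$ | almost always guesses (Lim et al., 2023) | tends to $1/2$ |

The limits of many particles and long horizon do not commute, and closed-loop performance need not be monotone in $C$.

## 7. Conclusion

Under conditions (i)–(iii), a particle belief planner that looks far beyond depth $\log C$ acts as if it were paid $\Lambda$ for each nat of information. The payment is positive whenever partial observability lowers the optimal average reward, and it does not shrink as particles are added within this regime.

The result has several limits. It is asymptotic, with a slow rate and unspecified constants, and it concerns exact solutions of the PB-MDP. It does not apply to planners that resample, since resampling restores the entropy of the weights. Post-transition sensors with a separately drawn successor remain open, because the hidden index description fails for them. Finite state spaces, and the crossover where the effective horizon is a moderate multiple of $\log C$, also remain open.

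## Appendix A. Proof of Lemma 1: Average Reward Equations

**(a)** Since $\mathcal T\ge\eta$, the operator $\mathcal B\varphi=\max_a[R(\cdot,a)+\mathcal T_a\varphi]$ is a $(1-\eta)$-contraction in the span seminorm. Hence $\mathcal Bv=v+g_{\mathrm M}$ for some bounded $v$ and constant $g_{\mathrm M}$. From $v_D=\mathcal B(\gamma v_{D-1})$ we get $\operatorname{sp}v_D\le1/\eta$ and

$$\operatorname{sp}(\gamma v_D-v)\le(1-\gamma)/\eta+(1-\eta)\operatorname{sp}(\gamma v_{D-1}-v).$$

So $\operatorname{sp}(\gamma v_{D-1}-v)\le K(e^{-cD}+1-\gamma)$. The expressions $\mathcal B\varphi-R-\mathcal T_a\varphi$ and $\mathcal B\varphi-\varphi$ are Lipschitz in $\varphi$ and unchanged by adding constants. Comparing them at $\varphi=\gamma v_{D-1}$ and $\varphi=v$ proves (a).

**(b)** We use a standard form of filter stability (Atar & Zeitouni, 1997; Le Gland & Oudjane, 2004). Apply the same $k$ kernels, each with $\nu$-density in $[\eta^2,\eta^{-2}]$, to two beliefs $b$ and $b'$, and normalize. The results satisfy

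$$\|b_k-b'_k\|_1\le Ke^{-ck}\|b-b'\|_1,\tag{5}$$

with constants depending only on $\eta$. By (ii), this applies to every sequence of actions and observations.

In this part, constants may depend on $\lambda$. For a bounded function $\varphi_a$ we can write

$$\mathcal I(b,a)=b(\varphi_a)-\int p(o\mid b,a)\log p(o\mid b,a)\,\zeta(do).\tag{6}$$

As $p\in[\eta,1/\eta]$, the reward $R+\lambda\mathcal I$ is bounded and Lipschitz in $b$. For $\beta<1$, let $U_\beta$ be its optimal $\beta$-discounted value. Put $\sigma=\operatorname{sp}U_\beta<\infty$ and $d(b,b')=|U_\beta(b)-U_\beta(b')|$. The discounted Bellman equation gives

$$\begin{aligned}d(b,b')&\le K(1+\sigma)\|b-b'\|_1+\beta\sup_{a,o}d(bao,b'ao),\\d(b,b')&\le K+(1-\eta)\sigma+\eta\sup_{a,o}d(bao,b'ao).\end{aligned}$$

The second line uses the component $\eta\zeta$ shared by the two predictive laws.

Iterating the first line with (5) gives $d(b,b')\le K(1+\sigma)\|b-b'\|_1$. Iterating the second line $k$ times then gives

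$$\sigma\le Kk+(1-\eta^k)\sigma+\eta^kKe^{-ck}(1+\sigma).$$

Choosing $k$ with $Ke^{-ck}\le1/2$ bounds $\sigma$ uniformly in $\beta$.

The functions $U_\beta-U_\beta(\nu)$ are thus uniformly bounded and uniformly Lipschitz. Along a subsequence $\beta\to1$, they converge pointwise on the separable set of beliefs with $\nu$-densities, and $(1-\beta)U_\beta(\nu)$ converges. Every $bao$ has a density. The discounted equation and dominated convergence therefore give convergence at every belief, and the limit satisfies (1).

**(c)** Telescoping (1) shows that $g(\lambda)$ is the limit of the optimal $N$-step averages. These are convex and uniformly Lipschitz in $\lambda$, and so is $g$.

After the first step, the conditional law of the sensed state dominates $\eta\nu$. Mutual information is concave in the input law, and by (iii) it is positive at $\nu$. Hence $\mathcal I(b_t,a_t)\ge c$ for $t\ge1$, and $g$ increases with slope at least $c$. Since $g(0)\le g_{\mathrm M}$, (c) follows.

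**(d)** Fix $a$ and put $k_b(o,s')=\int\mathcal T(s'\mid s,a)\mathcal Z(o\mid a,y)\,b(ds)$. Applying the hypothesis for each $(o,s')$ and integrating gives $\mathbb E\|k_B-k_b\|_{L^1(\zeta\otimes\nu)}\le K\xi$.

Now $p(o\mid b,a)=\int k_b\,d\nu\ge\eta$, and $bao$ has density $k_b/p$. Consequently

$$\mathbb E\int\big(|p(o\mid B,a)-p(o\mid b,a)|+\|Bao-bao\|_1\big)\,\zeta(do)\le K\xi.$$

The claim for $\mathcal I$ follows from (6). The claim for $u_\Lambda$, and hence for $f$, follows from (1), because $u_\Lambda$ is bounded and Lipschitz and $A$ is finite. ∎

## Appendix B. Proof of Lemma 3: Weight Collapse

We first show that for every family of densities $(\psi_a)_{a\in A}$,

$$\int\min_a\|\mathcal Z(\cdot\mid a,y)-\psi_a\|_1^2\,\nu(dy)\ge c.\tag{7}$$

By the absence of atoms in (iii) and Fubini's theorem, $\|\mathcal Z(\cdot\mid a,y)-\mathcal Z(\cdot\mid a,y')\|_1>0$ for $\nu\otimes\nu$-almost every $(y,y')$. Choose $r>0$ so that, for each $a$, this distance is at most $2r$ with probability at most $(2|A|)^{-2}$. By the triangle inequality, each set $\{y:\|\mathcal Z(\cdot\mid a,y)-\psi_a\|_1\le r\}$ then has measure at most $1/(2|A|)$. This proves (7) with $c=r^2/2$.

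The lemma is trivial if only one weight is positive, so assume otherwise. Let $y_{t,i}$ be the state of particle $i$ sensed in step $t$. Let $\mathcal G_t$ be generated by $J$ and everything drawn before the $y_{t,i}$. For a pre-transition sensor we draw each observation before moving the particles, which does not change the law. Under either convention, $w_t$ is $\mathcal G_t$-measurable. For $t\ge1$, the $y_{t,i}$ are independent given $\mathcal G_t$, with densities at least $\eta$.

Put

$$M_t=\sqrt{\frac{1-w_{t,J}}{w_{t,J}}},\qquad\psi_a=\frac{\sum_{i\ne J}w_{t,i}\,\mathcal Z(\cdot\mid a,y_{t,i})}{1-w_{t,J}}.$$

The next observation $o$ has density $Z=\mathcal Z(\cdot\mid a_t,y_{t,J})$, and $M_{t+1}/M_t=\sqrt{\psi_{a_t}(o)/Z(o)}$. The mean of this ratio over $o$ is

$$\int\sqrt{Z\psi_{a_t}}\,d\zeta\le1-\tfrac18\min_a\|\mathcal Z(\cdot\mid a,y_{t,J})-\psi_a\|_1^2.$$

The densities $\psi_a$ do not involve $y_{t,J}$. So (7) gives $\mathbb E[M_{t+1}\mid\mathcal G_t]\le e^{-c}M_t$ for $t\ge1$, and the factor is at most $1$ for $t=0$. The first claim follows, since $1-w_{t,J}\le M_t$ and $\mathbb EM_0\le\sum_i\sqrt{w_{0,i}}\le\sqrt C$.

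For the second claim, let $\tau_0$ be the first time that $w_{t,J}\ge\delta$. It is almost surely finite, and $M_{\tau_0}\le\delta^{-1/2}$. By Markov's inequality,

$$\mathbb P(w_{\tau_0+k,J}\le1-\delta)\le\mathbb P(M_{\tau_0+k}\ge\delta^{1/2})\le\min\{1,Ke^{-ck}/\delta\}.$$

Summing over $k$ finishes the proof. ∎

## Appendix C. Proof of Theorem 1: Reweighting Invariance

Let $m$ be the largest even integer with $e^{(m+1)\ell_0}\le C^{1/16}$, so that $cL\le m\le KL$.

Fix a history $h=(a_0,o_1,\dots,a_{t-1},o_t)$ with $t\le m$. Let $b_0=b,\dots,b_t=b_h$ be the exact beliefs along it. Draw $(s_0,\ell)\sim q$, run the state forward under the actions of $h$, and put

$$\ell_h=\sum_{k<t}\log\frac{\mathcal Z(o_{k+1}\mid a_k,y_k)}{p(o_{k+1}\mid b_k,a_k)}.$$

The law $q_h$ of $(s_t,\ell+\ell_h)$ is proper for $b_h$, and its unnormalized weights lie in $[C^{-1/16},C^{1/16}]$. Let $x_h$ be a $q_h$-sample and put $\Phi(h)=\mathbb EF(x_h)$. Define $q_h^\circ$ and $\Phi^\circ$ in the same way, starting from $s_0\sim b$ and $\ell=0$. We must bound $|\Phi(\emptyset)-\Phi^\circ(\emptyset)|$.

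**Step 1: A common recursion.** The normalized weights of $x_h$ are at most $C^{-7/8}$. Two samples that differ in one draw coincide once that draw is deleted. By Lemma 4(b), changing one draw therefore changes $W(x_h,a)$ by at most $KLC^{-7/8}$. The Efron–Stein inequality gives $\operatorname{Var}W(x_h,a)\le KL^2C^{-3/4}$, so

$$\mathbb E|W(x_h,a)-\mathbb EW(x_h,a)|\le KC^{-1/4}.\tag{8}$$

At $h=\emptyset$ this is the second claim of the theorem.

The bounds on the weights also give $\|w\|_2\le C^{-7/16}$. Bounding the variances of the numerator and denominator of the self-normalized average gives $\mathbb E|\hat x_h(\varphi)-b_h(\varphi)|\le KC^{-7/16}\|\varphi\|_\infty$. For $t<m$ and fixed $(a,o)$, the update $(x_h)'_o$ is a $q_{hao}$-sample.

Take expectations in the Bellman equation for $W$, using (8) to exchange the expectation with the minimum over actions. Subtracting $\Lambda\,\mathbb EH(x_h)$ and applying Lemmas 2, 1(d) and 4(c) yields

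$$\Phi(h)=\min_a\Big[\Delta(b_h,a)-\Lambda\mathcal I(b_h,a)+\int p(o\mid b_h,a)\,\Phi(hao)\,\zeta(do)\Big]+O(C^{-1/4}).$$

The function $\Phi^\circ$ satisfies the same recursion. Subtracting and iterating,

$$|\Phi(\emptyset)-\Phi^\circ(\emptyset)|\le\sup_\pi\mathbb E^\pi|\Phi(h)-\Phi^\circ(h)|+KLC^{-1/4},\tag{9}$$

where $h$ is the history of length $m$ generated by a policy $\pi$ in the true POMDP.

Each state $s_k$ with odd $k<m$ is sensed in exactly one of the first $m$ steps. Call $k$ *useful* if the action $a$ and observation $o$ of that step satisfy $o\in O_a$. Given the past, this has probability at least $\eta^2$. Call $h$ *good* if it has at least $\eta^2m/4$ useful indices. By Azuma's inequality, $h$ is good except with probability $e^{-cL}$, under every policy. Since $|F|\le K\log L$, the remaining histories contribute at most $Ke^{-cL}\log L$ to (9). From now on, fix a good $h$.

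**Step 2: Bounded shifts are hidden.** Multiplying $q_h$ and $q_h^\circ$ by their unnormalized weights gives two probability laws $\mu_h$ and $\mu_h^\circ$. They can be realized on one probability space. Draw $(s_0,\dots,s_m)$ from the posterior given $h$, and draw $\ell$ from its conditional law given $s_0$ under $e^\ell q$. Then $\mu_h$ is the law of $(s_m,\ell_h+\ell)$ and $\mu_h^\circ$ is the law of $(s_m,\ell_h)$.

We claim that there is $\kappa=K\sqrt{(\log L)/L}\le1/2$ with the following property. If $\xi$ and $\xi'$ are functions of $\ell$ with $|\xi-\xi'|\le\ell_0+1$, then for every measurable set $\mathcal E$,

$$\mathbb P\big((s_m,\ell_h+\xi')\in\mathcal E\big)\le e^\kappa\,\mathbb P\big((s_m,\ell_h+\xi)\in\mathcal E\big)+3L^{-2}.\tag{10}$$

To prove this, condition on $\ell$ and on all states with even index, which include $s_0$ and $s_m$. Put $j=\lceil2(\ell_0+1)/\eta\rceil$ and $d=|\xi-\xi'|/j\le\eta/2$.

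The states with odd index are now independent. Each has a $\nu$-density proportional to a product of three factors in $[\eta,1/\eta]$, and hence at least $\eta^6$. If $k$ is useful, (iii) shows that the law of the term $\log\mathcal Z(o\mid a,s_k)$ in $\ell_h$ dominates $\eta^7$ times Lebesgue measure on an interval $[z,z+\eta]$.

Let $U$ be uniform on $[0,\eta/2]$ and let $\beta$ be an independent fair bit. The variable $z+U+d\beta$ is supported in that interval and has density at most $2/\eta$. So each useful term can be generated as such a variable with probability $\eta^8/2$, and from a residual law otherwise, independently over $k$. Let $N$ count the terms generated in the first way. Then

$$\ell_h=\Sigma+dY,\qquad\text{where }Y\sim\operatorname{Binomial}(N,1/2)\text{ given }(N,\Sigma).$$

Because $h$ is good, $N\ge cL$ except with probability $e^{-cL}\le L^{-2}$. By Hoeffding's inequality, $|Y-N/2|\le\sqrt{N\log L}$ except with probability $2L^{-2}$. For $N\ge cL$ and $|r-N/2|\le\sqrt{N\log L}$, the identity $\binom N{r+1}/\binom Nr=(N-r)/(r+1)$, applied $j$ times, gives

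$$\binom Nr\le e^\kappa\binom N{r\pm j}$$

for a suitable constant in $\kappa$. Replacing $\xi$ by $\xi'$ is the same as shifting $Y$ by $\pm j$. Summing over $r$ and removing the conditioning proves (10).

**Step 3: One sample contains the other.** Let $(q_1,q_2)$ be $(q_h,q_h^\circ)$ in either order. Let $q_3$ be obtained from $q_2$ by subtracting $\kappa$ from the log weight. After normalization, a $q_3$-sample is a $q_2$-sample.

Write $z$ for the log weight coordinate. Apply (10) with $(\xi,\xi')=(\ell,-\kappa)$ if $q_1=q_h$, and with $(\xi,\xi')=(0,\ell-\kappa)$ otherwise. Multiplying by $e^{-\kappa}$ gives $\int_{\mathcal E}e^z\,dq_3\le\int_{\mathcal E}e^z\,dq_1+3L^{-2}$ for every $\mathcal E$. Hence

$$\int e^z\,d(q_3-q_1)^+\le3L^{-2}.\tag{11}$$

Draw $C$ independent pairs from a maximal coupling of $q_1$ and $q_3$, producing samples $x^{(1)}$ and $x^{(3)}$. Let $x^0$ consist of the draws on which they agree. Let $X_1$, $X_3$ and $X_0$ be the total unnormalized weights of these three collections, divided by $C$. Then $\mathbb EX_1=1$ and $\mathbb EX_3=e^{-\kappa}$. By (11), $\mathbb E(X_3-X_0)\le3L^{-2}$, and so $\mathbb E(X_1-X_0)\le\kappa+3L^{-2}$.

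By Chebyshev's inequality, $X_1$ and $X_3$ are at least $1/2$ except with probability $KC^{-7/8}$. The deleted weights $\alpha_1=1-X_0/X_1$ and $\alpha_3=1-X_0/X_3$ therefore satisfy

$$\mathbb E\alpha_1\le K\kappa,\qquad\mathbb E\alpha_3\le KL^{-2}.$$

Apply the lower bound of Lemma 4(d) to $(x^{(1)},x^0)$ and the upper bound to $(x^{(3)},x^0)$:

$$F(x^{(1)})-F(x^{(3)})\ge-K\alpha_1\log L-\Lambda h_2(\alpha_1)-K(\alpha_3L+1/C).$$

If $x^0$ is empty, then $\alpha_1=1$ and the inequality holds by Lemma 4(c). Taking expectations and using the concavity of $h_2$ gives $\mathbb EF(x^{(1)})-\mathbb EF(x^{(3)})\ge-K\kappa\log L$.

The order of $(q_1,q_2)$ was arbitrary, so $|\Phi(h)-\Phi^\circ(h)|\le K\kappa\log L$ for every good $h$. Substituting into (9) proves the theorem. ∎
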